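# Optimal almost ISS gains for feedback connected systems: the role of the overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a small-gain condition fails on some intervals, almost input-to-state stability is sought from a density propagation inequality on a region that covers these gaps with some overlap. Feketa, Stein Shiromoto and Dashkovskiy asked how the resulting gain depends on the overlap. We compute the best asymptotic gain that such hypotheses guarantee, for strongly connected networks with gains in maximum form and density regions given by regular open sets of Lyapunov values. For two subsystems, and for all rings, the overlap has no effect. For every other strongly connected graph, an overlap $\delta$ around gaps of radius $R>\delta$ costs a worst-case factor of exactly $R/\delta$ compared with a global density. For two subsystems with an unbounded gap, even a global density that is integrable at infinity allows one bounded input to make every solution unbounded.

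## 1. Introduction

Small-gain theorems deduce input-to-state stability (ISS) of an interconnection from the gains of its parts [1, 2, 3]. For two subsystems they require $\gamma_{12}\circ\gamma_{21}(t)<t$ for all $t>0$. Conditions of this type are known to be essentially necessary when only the gains are given [4, 5].

More can be said if the gaps in the small-gain condition are covered by the density inequalities of Rantzer [6] and Angeli [7]. This was done for two systems without inputs in [8]. Inputs and several gaps were treated in [9], and larger networks in [10]. A related combination of local ISS with densities appears in [11].

The results of [9, 10] assert that some asymptotic gain exists. According to [9, Remark 3.2], an overlap of the small-gain and density regions is essential, and a tight overlap produces a large gain. The precise dependence is left open in [9], together with the choice of regions for larger networks.

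Here we ask for the smallest gain that is valid for *all* networks with given subsystem gains and a given density region. Throughout, the network is strongly connected and forward complete, its gains are in maximum form, and the density is integrable on closed subsets of its domain. The answers are as follows.

* Theorem 3.1 bounds this gain for any number of subsystems. The bound is exact for every regular open density region. The matching examples are smooth networks of planar oscillators with constant inputs.
* For two subsystems, which is the setting of [9], the suggested dependence does not occur. A density on the open gaps alone guarantees the same gain as a density on the whole space. The same holds for every ring (Theorem 4.1).
* For every other graph the dependence does occur, and its worst case is exactly inversely proportional to the overlap (Theorem 4.2).
* An unbounded gap cannot be filled by a density (Theorem 3.2). In particular, [9, Theorem 3.2] is false as stated, since it admits such gaps.

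## 2. Preliminaries and notation

Inequalities between vectors, the maximum $s\vee p$, suprema and upper limits are taken componentwise. In particular, $s<p$ means $s_i<p_i$ for every $i$. We write $\|s\|=\max_i|s_i|$ and $\mathbf 1=(1,\dots,1)$. Subsets of $\mathbb R^N_{\ge0}$ carry the relative topology, and an open set is *regular* if it is the interior of its closure. The classes $\mathcal K$ and $\mathcal K_\infty$ have their usual meaning.

Consider a network of $N\ge2$ systems
$$
\dot x_i=f_i(x,u_i),\qquad i=1,\dots,N,\tag{1}
$$
with $x=(x_1,\dots,x_N)\in\mathbb R^n$, $f_i\in\mathcal C^1$ and $f_i(0,0)=0$. We write it as $\dot x=f(x,u)$. Inputs are measurable and essentially bounded, and $|u|=\max_i|u_i|$.

**Definition 2.1** [7]. The network is *almost ISS* if the origin is locally asymptotically stable for $u=0$ and there is $\tilde\gamma\in\mathcal K_\infty$ such that, for every input, $\limsup_{t\to\infty}|x(t)|\le\tilde\gamma(|u|_\infty)$ for almost every $x(0)$.

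Fix interconnecting gains $\gamma_{ij}\in\mathcal K_\infty\cup\{0\}$ with $\gamma_{ii}=0$, external gains $\gamma_i\in\mathcal K_\infty$, and a density gain $\chi\in\mathcal K$. The graph of the network has an edge $j\to i$ when $\gamma_{ij}\neq0$, and is always assumed to be strongly connected. It is a *ring* if it consists of one directed cycle.

For $r\ge0$ and $s\in\mathbb R^N_{\ge0}$ put
$$
T_r(s)_i=\max\Big\{\max_j\gamma_{ij}(s_j),\,\gamma_i(r)\Big\},\qquad \hat T_r(s)=s\vee T_r(s),
$$
$$
Q_r(s)=\lim_{k\to\infty}\hat T_r^k(s)\in[0,\infty]^N,\qquad m(r)=Q_r(0).
$$
A finite vector $p$ with $T_r(p)\le p$ is a *decay point* of $T_r$. These operators are standard in small-gain theory [12, 13]. We use them without a small-gain condition and need four properties.

**(Q1)** $Q_r(s)$ is nondecreasing in $r$ and $s$, and lies below every decay point $p\ge s$. If it is finite, then $Q_r(s)=s\vee T_r(Q_r(s))$, so it is the least such decay point.

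**(Q2)** The components of $Q_r(s)$ are all finite or all infinite. They are all positive unless $(s,r)=(0,0)$. If $Q_r(\bar s)$ is infinite for one $\bar s$, then $Q_r(s)$ is infinite whenever $\|s\|$ is large enough.

**(Q3)** $Q_r(s\vee p)=Q_0(s)\vee Q_r(p)$. In particular, $Q_r(s)=Q_0(s)\vee m(r)$.

**(Q4)** The set of triples $(p,s,r)$ with $p<Q_r(s)$ is open.

Here (Q1) follows from monotonicity, continuity and $\hat T_r^{k+1}(s)=s\vee T_r(\hat T_r^k(s))$. Strong connectivity gives $\hat T_0^{N-1}(s)\ge\varsigma(\|s\|)\mathbf 1$ for some $\varsigma\in\mathcal K_\infty$, which yields (Q2). Iterating $\hat T_r(s\vee p)=\hat T_0(s)\vee\hat T_r(p)$ gives (Q3). Finally, (Q4) holds because $Q_r(s)$ is an increasing limit of functions continuous in $(s,r)$.

**Definition 2.2.** Let $\mathbf C_r=\{s\in\mathbb R^N_{\ge0}:s<Q_r(s)\}$. The open set $\mathbf C_0$ is called the *gap set*.

For $N=2$ it consists of the open shells between those intersection points of the gains between which $\gamma_{12}\circ\gamma_{21}$ exceeds the identity (Theorem 4.1).

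For a locally Lipschitz function $W$, let $W^\circ(x;v)$ be its Clarke directional derivative. It is upper semicontinuous in $(x,v)$ and continuous in $v$. For a finite maximum of functions it is at most the largest derivative of an active function [14, Propositions 2.1.1 and 2.3.12].

We also use the Andronov–Witt theorem [15, Chapter IX]: if all but one of the Floquet multipliers of a periodic orbit, counted with multiplicity, lie in the open unit disc, then the orbit attracts a neighborhood of itself with asymptotic phase.

## 3. Main results

**Assumption 3.1** (Subsystems are ISS). There are locally Lipschitz, positive definite, radially unbounded functions $V_i(x_i)$ and $\alpha_i\in\mathcal K_\infty$ such that, with $V(x)=(V_1(x_1),\dots,V_N(x_N))$ and for $x_i\ne0$,
$$
V_i(x_i)\ge T_{|u_i|}(V(x))_i\quad\Rightarrow\quad V_i^\circ(x_i;f_i(x,u_i))\le-\alpha_i(|x_i|).\tag{2}
$$

**Remark 3.1.** In [9] this implication is required with $\nabla V_i\cdot f_i$ and almost everywhere. That form is equivalent to (2). Indeed, Fubini's theorem and the gradient formula [14, Theorem 2.5.1] give (2) wherever its premise is strict. Taking $u_i=0$ and $x_j=0$ for $j\ne i$ shows that $V_i$ has no local minimum except $0$. Hence a premise that holds with equality becomes strict after an arbitrarily small change of $u_i$ and of the $x_j$, $j\ne i$. Continuity then gives (2).

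Let $\mathbf D\subset\mathbb R^N_{\ge0}$ be open, and let $\mathbf X=\{x\neq0:V(x)\in\mathbf D\}$.

**Assumption 3.2** (Density propagation on $\mathbf D$). There are $\rho\in\mathcal C^1(\mathbf X,\mathbb R_{>0})$ and a continuous, almost everywhere positive function $q$ on $\mathbf X$ such that, for $x\in\mathbf X$,
$$
\|V(x)\|\ge\chi(|u|)\quad\Rightarrow\quad\operatorname{div}(\rho f)(x,u)\ge q(x).\tag{3}
$$
Moreover, $\rho$ is integrable on each closed subset of $\mathbb R^n$ contained in $\mathbf X$.

The integrability requirement is automatic when $\mathbf D$ is bounded. Let $\mathcal S(\mathbf D)$ be the class of all forward complete networks, together with their functions $V$, that satisfy both assumptions. This class shrinks as $\mathbf D$ grows.

**Definition 3.1.** For $r>0$, the *guaranteed gain* $G_{\mathbf D}(r)$ is the least vector in $[0,\infty]^N$ such that, for every network in $\mathcal S(\mathbf D)$ and every input with $|u|_\infty\le r$,
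$$
\limsup_{t\to\infty}V(x(t))\le G_{\mathbf D}(r)\qquad\text{for almost every }x(0).
$$

The Lyapunov values at which the density inequality may be unavailable lie in the closed set
$$
\mathbf E_r=\{s\in\mathbb R^N_{\ge0}:\ \|s\|\le\chi(r)\ \text{ or }\ s\notin\mathbf D\}.
$$

**Theorem 3.1.** *For every open $\mathbf D$ and every $r>0$,*
$$
G_{\mathbf D}(r)\le\sup\{Q_r(s):s\in\mathbf C_r\cap\mathbf E_r\}.\tag{4}
$$
*If $\mathbf D$ is regular, equality holds. More precisely, let $s\in\mathbf C_r\cap\mathbf E_r$ and $p<Q_r(s)$. Then there is a $\mathcal C^\infty$ network in $\mathcal S(\mathbf D)$ with*
$$
x_i\in\mathbb R^2,\quad u_i\in\mathbb R,\quad V_i=|x_i|,\quad\alpha_i=\mathrm{id},\quad\rho=q=|x|^{-2N-1},\tag{5}
$$
*for which the input $u\equiv r\mathbf 1$ gives $\limsup_{t\to\infty}V(x(t))>p$ on a nonempty open set of initial conditions.*

The proof uses three lemmas.

**Lemma 3.1.** *Let Assumption 3.1 hold, let $r\ge0$, and consider inputs with $|u|_\infty\le r$.*

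*(a) If $p>0$ is a decay point of $T_r$, then $\{V\le p\}$ is forward invariant. For some $\varepsilon>0$, every solution that meets $\{V<p+\varepsilon\mathbf 1\}$ satisfies $\limsup V(x(t))<p$.*

*(b) If $\xi$ is an $\omega$-limit point of a solution, $s=V(\xi)$ and $(s,r)\ne(0,0)$, then $s\in\mathbf C_r$ and $\limsup V(x(t))\le Q_r(s)$.*

**Proof.** (a) Put $W(x)=\max_i(V_i(x_i)-p_i)$. If $W(x)=0$ and the index $i$ is active, then
$$
V_i(x_i)=p_i\ge T_r(p)_i\ge T_r(V(x))_i .
$$
By (2), $W^\circ(x;f(x,v))<0$ whenever $W(x)=0$ and $|v|\le r$. Upper semicontinuity and compactness give $\varepsilon>0$ such that $W^\circ(x;f(x,v))\le-\varepsilon$ whenever $|W(x)|\le\varepsilon$ and $|v|\le r$. Thus $\{W\le0\}$ is invariant, and a solution that meets $\{W<\varepsilon\}$ eventually stays in $\{W\le-\varepsilon\}$.

(b) This is trivial if $Q_r(s)$ is infinite. Otherwise (a) applies to $p=Q_r(s)\ge s$, and gives $s\le\limsup V(x(t))<Q_r(s)$. ∎

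**Lemma 3.2.** *Let $r\ge 0$, $p^0=s$ and $p^{k+1}=p^k\vee(1-2^{-k-1})T_r(p^k)$. Then $p^k\to Q_r(s)$, and*
$$
p_i^{k+1}>p^k_i\ \Rightarrow\ p_i^{k+1}<T_r(p^k)_i,\qquad\qquad p^k>s\ \Rightarrow\ p^k<T_r(p^k).\tag{6}
$$

**Proof.** The sequence is nondecreasing and $p^k\le\hat T_r^k(s)$. If it is bounded, its limit is a decay point above $s$ and hence equals $Q_r(s)$. Otherwise all its components tend to infinity by strong connectivity. The first implication in (6) is immediate. For the second, apply the first to the last step at which each component increased. ∎

We now introduce the networks used for the lower bounds. Write $x_i\in\mathbb R^2$ in polar coordinates $(y_i,\theta_i)$, so that $V(x)=y$. Set $1'=2$, and $i'=1$ for $i\ge2$.

Given $0<r_0<r$, choose a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $[-r_0,r_0]$ and has $\psi(r)=1$. Put
$$
\boldsymbol\Omega_i=\{y>0:y_i<T_{r_0}(y)_i\},\qquad M(y)=|y|^{-2N-1}y_1\cdots y_N .
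$$
Let $g_i(y,\vartheta)$ be smooth and $2\pi$-periodic in $\vartheta$, with $|g_i|\le\mathrm{const}\cdot(1+|y_i|)$. Suppose that $g_i$ vanishes unless $y$ lies in some closed subset of $\mathbb R^N$ contained in $\boldsymbol\Omega_i$. With $a_i=M^{-1}\partial_{y_i}(Mg_i)$ and a constant $\nu$, consider
$$
\begin{aligned}
\dot y_i&=-y_i+\psi(u_i)\,g_i(y,\theta_{i'})\cos(\theta_i-\theta_{i'}),\\
\dot\theta_i&=\nu-\psi(u_i)\,a_i(y,\theta_{i'})\sin(\theta_i-\theta_{i'}).
\end{aligned}\tag{7}
$$
When the phases agree, the functions $g_i$ steer the amplitudes. The phase equations cancel the resulting change of weighted volume.

**Lemma 3.3.** *System (7) defines a smooth, forward complete network on $\mathbb R^{2N}$. With the choices (5), it satisfies (2), and $\operatorname{div}(\rho f)=\rho$ for all $x\ne0$ and all $u$.*

**Proof.** Near any point with some $x_j=0$, all $g_i$ vanish and the vector field is linear. This gives smoothness. The growth bound on $g_i$ gives completeness. If $\psi(u_i)g_i\neq0$, then $|u_i|>r_0$ and $y\in\boldsymbol\Omega_i$, so the premise of (2) fails. Otherwise $\dot y_i=-y_i$.

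In $\mathbb R^{2N}$ we have $\operatorname{div}(-\rho x)=\rho$, and the rotation with speed $\nu$ preserves $\rho\,dx=M\,dy\,d\theta$. The remaining terms of the $i$-th subsystem contribute a multiple of
$$
\partial_{y_i}\big(Mg_i\cos(\theta_i-\theta_{i'})\big)-\partial_{\theta_i}\big(Ma_i\sin(\theta_i-\theta_{i'})\big),
$$
which is zero. ∎

**Proof of Theorem 3.1.**

*Step 1: the upper bound.* If $Q_r(s)$ is infinite for some $s\in\mathbf E_r$, there is nothing to prove. Otherwise, by (Q2), either $\mathbf E_r$ is bounded or $Q_r$ is finite everywhere. In the latter case all solutions are bounded, by Lemma 3.1(a).

Fix a network and an input with $|u|_\infty\le r$, and let $\phi_t$ map $x(0)$ to $x(t)$. For $j\ge1$ put
$$
\mathbf S_j=\{x:\operatorname{dist}(x,V^{-1}(\mathbf E_r))\ge1/j\},\qquad
\mathbf Z_j=\{x:\phi_t(x)\in\mathbf S_j\text{ for all }t\ge j\}.
$$
The measure $\mu=\rho\,dx$ is finite on the closed set $\mathbf S_j\subset\mathbf X$. As in [6, 7], Liouville's formula and (3) give
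$$
\mu(\phi_t\mathbf Z_j)\ge\mu(\phi_j\mathbf Z_j)+\int_j^t\!\int_{\phi_{t'}\mathbf Z_j}q\,dx\,dt',\qquad t\ge j.
$$
Suppose that $\mathbf Z_j$ has positive measure. Then $\mu(\phi_t\mathbf Z_j)\ge\mu(\phi_j\mathbf Z_j)>0$. On $\mathbf S_j$ the finite measure $\mu$ is absolutely continuous with respect to $q\,dx$, so the inner integral has a positive lower bound. Hence $\mu(\phi_t\mathbf Z_j)\to\infty$, a contradiction.

Thus almost every solution starts outside all the sets $\mathbf Z_j$. Since either this solution or $V^{-1}(\mathbf E_r)$ is bounded, the solution has an $\omega$-limit point in $V^{-1}(\mathbf E_r)$. Lemma 3.1(b) now gives (4).

*Step 2: a closed curve of amplitudes.* Let $\mathbf D$ be regular, $s\in\mathbf C_r\cap\mathbf E_r$ and $p<Q_r(s)$. By regularity, every point outside $\mathbf D$ is a limit of positive points outside $\operatorname{cl}\mathbf D$. Using (Q4), we can therefore move $s$ slightly and choose $r_0\in(0,r)$ so that $s\vee p<Q_{r_0}(s)$ and $s$ belongs to the open set
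$$
\mathbf O=\{y>0:\ \|y\|<\chi(r_0)\ \text{ or }\ y\notin\operatorname{cl}\mathbf D\}.
$$

Take the sequence of Lemma 3.2 for $r_0$, and an index $L$ with $p^L>s\vee p$. Let $\mathbf Y_i$ be the union of $\{p^L\}$ and those segments $[p^k,p^{k+1}]$, $k<L$, along which the $i$-th component increases. By (6) and monotonicity, $\mathbf Y_i$ is a compact subset of $\boldsymbol\Omega_i$. Choose a smooth $\eta_i$ with compact support in $\boldsymbol\Omega_i$ that equals $1$ on an open neighborhood $\mathbf U_i$ of $\mathbf Y_i$.

Let $P:[0,\infty)\to\mathbb R^N$ be smooth and traverse $[p^k,p^{k+1}]$ during $[k,k+1]$ for $k<L$, with $P=s$ near $0$ and $P=p^L$ on $[L,\infty)$. Let $\sigma$ be smooth and $(2L+2)$-periodic, with $\sigma(t)=t$ for $|t|\le L$. For $\varepsilon>0$, the formula
$$
c(\varepsilon t)=e^{-\varepsilon\sigma(t)}P(|t|),\qquad|t|\le L+1,
$$
defines a smooth positive curve of period $\tau=\varepsilon(2L+2)$ with $c(0)=s$. The function $h=\dot c+c$ satisfies
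$$
h(\varepsilon t)=(1-\sigma'(t))\,c(\varepsilon t)+\varepsilon^{-1}e^{-\varepsilon\sigma(t)}\tfrac{d}{dt}P(|t|).
$$
So $h_i(\varepsilon t)=0$ unless $P(|t|)\in\mathbf Y_i$. We can thus fix $\varepsilon$ so small that
$$
c(\varepsilon L)>p,\qquad\text{and}\qquad h_i(t)\ne0\ \Rightarrow\ c(t)\in\mathbf U_i.\tag{8}
$$

*Step 3: the network.* In (7) take $\nu=2\pi/\tau$ and $g_i(y,\vartheta)=\eta_i(y)h_i(\vartheta/\nu)$. Choose a smooth $\beta\ge0$ with compact support in $\mathbf O$ and $\beta(s)>0$. For $i\ge2$, add to $\dot\theta_i$ the Kuramoto-type coupling
$$
-\kappa\,\psi(u_i)\,\beta(y)\sin(\theta_i-\theta_1),\qquad\kappa>0.
$$
This leaves the amplitude equations, and hence (2), unchanged. It changes $\operatorname{div}(\rho f)$ only where $|u|>r_0$ and $y\in\mathbf O$, and there (3) requires nothing. By Lemma 3.3, the network belongs to $\mathcal S(\mathbf D)$ for every $\kappa$.

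*Step 4: attraction.* Let $u\equiv r\mathbf 1$. By (8), $y=c(t)$, $\theta_1=\dots=\theta_N=\nu t$ is a periodic solution. With $z_i=\theta_i-\theta_1$ for $i\ge2$, the phase equations read
$$
\dot z_i=-(a_i+\kappa\beta)\sin z_i-a_1\sin z_2,\qquad\dot\theta_1=\nu+a_1\sin z_2 .
$$
By (8), $h_i(t)\nabla\eta_i(c(t))=0$ for all $t$. The variational equation along the periodic solution is therefore lower triangular in the variables $(z_2,\dots,z_N,\theta_1,y_1,\dots,y_N)$. Its diagonal entries are
$$
-(a_1+a_2+\kappa\beta),\qquad-(a_i+\kappa\beta)\ \ (3\le i\le N),\qquad0,\qquad-1\ \ (N\text{ times}).
$$
Neither the solution nor the $a_i$ depend on $\kappa$, and $\int_0^\tau\beta(c(t))\,dt>0$. For large $\kappa$, all Floquet multipliers but one therefore lie in $(0,1)$. The orbit then attracts an open set, on which $\limsup V(x(t))\ge c(\varepsilon L)>p$. ∎

An infinite value in (4) only excludes a gain common to the whole class. When $m$ takes infinite values, a single network already has no gain.

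**Theorem 3.2.** *Suppose that $m(r_0)$ is infinite, and let $r>r_0>0$. There is a $\mathcal C^\infty$ network in $\mathcal S(\mathbb R^N_{\ge0})$ satisfying (5) and $f(x,0)=-x$, and a piecewise constant input with values $0$ and $r\mathbf 1$, for which every solution is unbounded.*

**Proof.** Apply Lemma 3.2 with $r_0$ and $s=0$. Then $p^1=\frac12T_{r_0}(0)>0$, and all components of $p^k$ tend to infinity. Choose $\varepsilon>0$ with $3\varepsilon\mathbf 1<p^1$ and $3\varepsilon<\chi(r_0)$, and replace $p^0$ by $\varepsilon\mathbf 1$. By (6) and the recursion, $p^k\le p^{k+1}<T_{r_0}(p^k)$ for all $k\ge0$. Hence the locally finite union
$$
\mathbf F_i=\bigcup_{k\ge0}\{y:\ y\ge p^k,\ y_i\le p_i^{k+1}\}
$$
is closed and contained in $\boldsymbol\Omega_i$.

Choose a smooth $\eta_i:\mathbb R^N\to[0,1]$ that equals $1$ on $\mathbf F_i$ and has support in $\boldsymbol\Omega_i$. Use (7) with $\nu=0$ and $g_i=2y_i\eta_i(y)$. Add to $\dot x_i$ the vector $(2\varepsilon\psi(u_i)\zeta(x),0)$, where $\zeta$ is a smooth $[0,1]$-valued function equal to $1$ on $\{\|V\|\le2\varepsilon\}$ and supported in $\{\|V\|<3\varepsilon\}$. Wherever $\psi(u_i)\ne0$ and $\|V\|<3\varepsilon$, the premises of (2) for subsystem $i$ and of (3) both fail. So the network belongs to $\mathcal S(\mathbb R^N_{\ge0})$, and $f(x,0)=-x$.

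For $u\equiv r\mathbf 1$, the solution starting at the origin has the form $x_i=(y_i,0)$, where $y_i\ge0$ and
$$
\dot y_i=-y_i+2y_i\eta_i(y)+2\varepsilon\zeta .
$$
For $t\le\ln2$ we have $y_i\le2\varepsilon(e^t-1)\le2\varepsilon$. Hence $\zeta=1$ and $y_i\ge2\varepsilon(1-e^{-t})$ on this interval, which gives $y(\ln2)\ge p^0$.

On $\{y\ge p^k\}$ we have $\dot y_i\ge y_i$ as long as $y_i\le p_i^{k+1}$. So this set is forward invariant, and the solution passes from it to $\{y\ge p^{k+1}\}$ in finite time. The solution from the origin is therefore unbounded. By continuity, for each $j$ there are a neighborhood $\mathbf N_j$ of the origin and a time $t_j$ such that the input $r\mathbf 1$ moves all of $\mathbf N_j$ into $\{|x|>j\}$ in time $t_j$.

Build the input in stages. At the start of stage $j$, the current states of all solutions with $|x(0)|\le j$ form a compact set. Apply $u=0$ for at least one time unit, until this set lies in $\mathbf N_j$. Then apply $u=r\mathbf 1$ for time $t_j$. Every solution satisfies $|x|>j$ at the end of each stage $j\ge|x(0)|$. ∎

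**Remark 3.2.** Take $N=2$, $\gamma_{12}(t)=t^2$ and $\gamma_{21}=\gamma_1=\gamma_2=\chi=\mathrm{id}$. Then $m(2)$ is infinite. The network of Theorem 3.2 satisfies Assumptions 3.1–3.3 of [9], with the single small-gain interval $(0,1)$ and both density domains equal to $\mathbb R^4\setminus\{0\}$. It is not almost ISS, contrary to [9, Theorem 3.2]. The example also shows that the estimate of $\liminf|x(t)|$ obtained in [7] from a global density propagation inequality cannot be upgraded to $\limsup$, even when the unforced system is $\dot x=-x$.

## 4. Dependence of the gain on the overlap

The gap set has to be covered. If a regular $\mathbf D$ misses a point $s\in\mathbf C_0$, Theorem 3.1 gives $G_{\mathbf D}(r)\ge Q_0(s)>0$ for all $r>0$, so no gain of class $\mathcal K$ is guaranteed. To measure how much more is covered, put
$$
\mathbf D_0=\mathbf C_0,\qquad\mathbf D_\delta=\{s\ge0:\|s-p\|<\delta\text{ for some }p\in\mathbf C_0\}\quad(\delta>0).
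$$
We call $\delta$ the *overlap*. The benchmark is the gain $G_*=G_{\mathbb R^N_{\ge0}}$ guaranteed by a global density. Since $0\in\mathbf C_r\cap\mathbf E_r$, we have $m(r)\le G_*(r)\le G_{\mathbf D}(r)$ for every open $\mathbf D$ and $r>0$.

**Lemma 4.1.** *Let $r>0$, let $m=m(r)$ be finite and let $s\in\mathbf C_r$. Define $s'_i=s_i$ if $s_i\ge m_i$, and $s_i'=0$ otherwise. Then*
$$
Q_r(s)=Q_0(s')\vee m,\qquad\|s-s'\|<\|m\|,\qquad s'\in\mathbf C_0\cup\{0\}.
$$
*If moreover $Q_0(s')\ge m$, then $s\in\mathbf C_0$.*

**Proof.** We have $s'\le s\le s'\vee m$. By (Q3) and $Q_r(m)=m$, the operator $Q_r$ takes the value $Q_0(s')\vee m$ at both ends. The distance bound is clear.

Let $s'\ne0$. If $s_i\ge m_i$, then $s_i<Q_r(s)_i$ forces $s_i'<Q_0(s')_i$. For the other indices, $s_i'=0<Q_0(s')_i$ by (Q2). Thus $s'\in\mathbf C_0$. Finally, $Q_0(s')\ge m$ implies $s<Q_r(s)=Q_0(s')\le Q_0(s)$. ∎

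Theorem 3.1, this lemma and the inclusion $\mathbf C_0\subset\mathbf C_r$ give
$$
G_*(r)=m(r)\vee\sup\{Q_0(s):s\in\mathbf C_0,\ \|s\|\le\chi(r)\},\tag{9}
$$
where $\sup\emptyset=0$. Points with $s'=0$ contribute only $m(r)$ to (4). Therefore, for open $\mathbf D$ and finite $m(r)$,
$$
\{s\in\mathbf C_r:s'\ne0\}\subset\mathbf D\quad\Rightarrow\quad G_{\mathbf D}(r)=G_*(r).\tag{10}
$$

For $N=2$, call the connected components $(a,b)$ of $\{t>0:\gamma_{12}\circ\gamma_{21}(t)>t\}$ the *gaps*. Put
$$
w(s)=\max\{s_1,\gamma_{12}(s_2)\},\qquad e(r)=w(\gamma_1(r),\gamma_2(r)),\qquad d(r)=\max\{e(r),w(\chi(r)\mathbf 1)\}.
$$

**Theorem 4.1** (Rings). *If the graph is a ring, then $G_{\mathbf D}=G_*$ for every open $\mathbf D\supset\mathbf C_0$. For $N=2$ one has $\mathbf C_0=\{s:w(s)\text{ lies in a gap}\}$ and*
$$
G_*(r)_1=\max\Big\{e(r),\ \sup\{b:(a,b)\text{ is a gap with }a<d(r)\}\Big\}.\tag{11}
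$$
*The second component is obtained by exchanging the indices.*

**Proof.** We may assume that $m=m(r)$ is finite. Let $s\in\mathbf C_r$ with $s'\ne0$, and put $p=Q_0(s')$. By Lemma 4.1 and (10), it suffices to show $p\ge m$. This is clear if $p$ is infinite.

Otherwise $p>s'$ and (Q1) give $p=T_0(p)$. Some index satisfies $p_i>s_i'\ge m_i$. If $j$ is the unique predecessor of $i$, then
$$
\gamma_{ij}(p_j)=p_i>m_i\ge\gamma_{ij}(m_j),
$$
so $p_j>m_j$. Going round the ring gives $p>m$.

Now let $N=2$. Write $\bar t=b$ if $t$ lies in a gap $(a,b)$, and $\bar t=t$ otherwise. A decay point $p\ge s$ of $T_0$ has $p_1\ge w(s)$ and $\gamma_{12}\circ\gamma_{21}(p_1)\le p_1$, hence $p_1\ge\overline{w(s)}$. It follows that
$$
Q_0(s)=\Big(\overline{w(s)},\ \max\big\{s_2,\gamma_{21}\big(\overline{w(s)}\big)\big\}\Big),
$$
because the right-hand side is itself a decay point when it is finite.

If $w(s)$ lies in a gap, both components exceed those of $s$. If it does not, the first equals $s_1$ when $w(s)=s_1$, and the second equals $s_2$ when $w(s)=\gamma_{12}(s_2)$. This identifies $\mathbf C_0$.

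By (Q1), $m(r)=Q_0(T_r(0))$, so $m(r)_1=\overline{e(r)}$. On $\{\|s\|\le\chi(r)\}$ the range of $w$ is $[0,w(\chi(r)\mathbf 1)]$. Substitution in (9) gives (11). ∎

Thus, for two subsystems, the intersection points of the gains determine the optimal bound: it reaches the upper end of a gap as soon as $d(r)$ passes the lower end. The set $V^{-1}(\mathbf C_0)$ is contained in the union of the sets $\mathbf A_k\setminus\mathbf B_{k-1}$ of [9], so extending a density beyond those sets brings no improvement.

For general graphs, let $R=\sup\{\|s\|:s\in\mathbf C_0\}$ be the *radius of the gaps*.

**Theorem 4.2** (General graphs).

*(a) Let $R<\infty$, $\delta>0$, and let $\mathbf D\supset\mathbf D_\delta$ be open. Then $G_{\mathbf D}(r)=G_*(r)$ whenever $\|m(r)\|\le\delta$, and*
$$
\|G_{\mathbf D}(r)\|\le\max\{1,R/\delta\}\,\|G_*(r)\|\qquad\text{for all }r>0.
$$

*(b) Fix a strongly connected graph that is not a ring, and numbers $0\le\delta<R<\infty$. Then*
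$$
\sup\frac{\|G_{\mathbf D_\delta}(r)\|}{\|G_*(r)\|}=\frac R\delta ,
$$
*where $R/0=\infty$. The supremum is over $r>0$ and all gains $\gamma_{ij},\gamma_i,\chi$ with this graph and with gaps of radius $R$.*

**Proof.** (a) Since $R<\infty$, (Q2) shows that $Q_0$ is finite everywhere. Hence so is $m(r)=Q_0(T_r(0))$. If $\|m(r)\|\le\delta$, Lemma 4.1 places every $s\in\mathbf C_r$ with $s'\ne0$ in $\mathbf D_\delta$, and (10) applies.

For $s'\in\mathbf C_0$, take the sequence of Lemma 3.2 with $r=0$ starting at $s'$. By (6) it eventually lies in $\mathbf C_0$, so $\|Q_0(s')\|\le R$. By (4) and Lemma 4.1, every open $\mathbf D$ therefore satisfies
$$
\|G_{\mathbf D}(r)\|\le\max\{R,\|m(r)\|\}.\tag{12}
$$
As $G_*\ge m$, this gives the claimed bound when $\|m(r)\|>\delta$.

(b) The upper bound follows from (a). For the lower bound, let $\Lambda$ be a shortest directed cycle. It omits some vertex $\ell$, since otherwise any additional edge would create a shorter cycle. Choose $\varphi\in\mathcal K_\infty$ with
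$$
\varphi(t)>t\ \text{ on }(R/2,R),\qquad\varphi(t)<t\ \text{ on }(0,R/2)\cup(R,\infty).
$$
Let $0<\varepsilon<1/4$. Give the edges of $\Lambda$ the gain $\varphi$ and all other edges the gain $\varepsilon\,\mathrm{id}$. Set $\gamma_\ell=\mathrm{id}$, and $\gamma_i=\chi=\varepsilon\,\mathrm{id}$ for $i\ne\ell$.

*The gap set.* The vectors $t\mathbf 1$, $t\ge R$, are decay points of $T_0$, so $Q_0$ is finite. For $s\in\mathbf C_0$, the vector $p=Q_0(s)>s$ satisfies $p=T_0(p)$. Hence $\|p\|\le\max\{\varphi(\|p\|),\varepsilon\|p\|\}$, which gives $\|p\|\le R$ and then $p_\ell\le\varepsilon R$.

For $t\in(R/2,R)$, let $s^t$ equal $t$ on $\Lambda$ and $0$ elsewhere. Since $\varphi^k(t)\to R$, the positive vector $Q_0(s^t)$ equals $R$ on $\Lambda$, and so $s^t\in\mathbf C_0$. Thus the gaps have radius exactly $R$, and $\mathbf D_\delta$ lies in the regular set
$$
\mathbf D'=\{s\ge0:s_\ell<\delta+\varepsilon R\}.
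$$

*The two gains.* Take $r=\delta+2\varepsilon R$. Then $\varepsilon r\le R/2$, so $T_r(0)$ is a decay point of $T_r$. It lies above $\chi(r)\mathbf 1$. By (9), $G_*(r)=m(r)=T_r(0)$, which has norm $r$.

Let $s$ be obtained from $s^t$ by raising its $\ell$-th component to $\delta+\varepsilon R$. Then $s\notin\mathbf D'$ and $s<Q_0(s^t)\vee m(r)\le Q_r(s)$. Theorem 3.1 gives
$$
\|G_{\mathbf D_\delta}(r)\|\ge\|G_{\mathbf D'}(r)\|\ge\|Q_r(s)\|\ge R .
$$
The ratio is at least $R/(\delta+2\varepsilon R)$. Letting $\varepsilon\to0$ completes the proof. ∎

In this example the input pushes subsystem $\ell$ out of the density region, where the cycle $\Lambda$ can then sustain a large attracting oscillation. Since $\|m(r)\|=\delta+2\varepsilon R$, the threshold $\delta$ in part (a) is also optimal.

**Remark 4.1.** Almost ISS itself needs no overlap. Suppose that $\mathbf D\supset\mathbf C_0$, that $\mathbf C_0$ is bounded and bounded away from $0$, and that $m(r)\to0$ as $r\to0$. For $N=2$, the conditions on $\mathbf C_0$ and $m$ hold if the small-gain condition holds near zero and near infinity.

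For small $r$, strong connectivity gives $Q_0\ge m(r)$ on $\mathbf C_0$. Lemma 4.1, (9) and (10) then yield $G_{\mathbf D}(r)=m(r)$ for small $r$. Together with (12), this bounds $\|G_{\mathbf D}\|$ by a $\mathcal K_\infty$ function. For $u=0$ and small $r$, Lemma 3.1 shows that the neighborhoods $\{V\le m(r)\}$ are invariant and contain no nonzero $\omega$-limit point. Hence every network in $\mathcal S(\mathbf D)$ is almost ISS.

## 5. Concluding remarks and open problems

For strongly connected networks with gains in maximum form, the results above answer both questions raised in [9] in the worst-case sense of Definition 3.1. The region to be covered by a density is the gap set $\mathbf C_0$. Rings are exactly the graphs for which covering more never improves the guaranteed gain. A particular network may of course have a smaller gain than its class.

The lower bounds use the phases of two-dimensional subsystems. We do not know whether (4) remains exact when all subsystems are required to be scalar. Section 4 relies on the maximum form through (Q3), and the effect of the overlap for gains in summation form remains to be determined.
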